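\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\st}{\mathfrak s}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}

\title{Sharp stability barriers for encoder-decoder architectures\\ on Wasserstein and Skorohod spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
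\maketitle

\begin{abstract}
Encoder-decoder architectures can approximate a continuous operator on all compact sets by a single sequence. On the classical separable Banach spaces, the encoders and decoders can be chosen uniformly Lipschitz. We prove that no such stability is available on Wasserstein and Skorohod spaces, whatever the encoder, the decoder, the latent dimension and the latent norm, and we determine the optimal loss. For sets of diameter $r$ in the $p$-Wasserstein space over $\R^d$, with $1<p<\infty$ and $d\ge3$, the best modulus that can be guaranteed is of order $r^{1-1/p}t^{1/p}$. Consequently, the Wasserstein space over a cube of dimension at least three is not a Lipschitz retract of any normed space and has no Lipschitz barycenter map. In the Skorohod space, the best modulus on the functions with modulus of continuity $\omega$ is of order $\omega$. On neither $\PP_p(\R^d)$ nor the Skorohod space is the identity a limit of encoder-decoder architectures whose components share a modulus of continuity. Continuity alone meets no obstruction: both spaces have the output approximation property of G\"odeke and Fernsel, which answers two of their questions, and the Skorohod space is homeomorphic to Hilbert space.
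\end{abstract}

\section{Introduction}
Many methods for learning an operator $G:\X\to\Y$ between infinite-dimensional spaces use an approximant of the form
\[
 D\circ\varphi\circ E .
\]
The encoder $E$ turns the input into finitely many numbers, the network $\varphi$ acts on these numbers, and the decoder $D$ produces an element of $\Y$. DeepONets \cite{CC,Lu} are the best-known example. G\"odeke and Fernsel \cite{GF} developed a general approximation theory for these architectures with two distinctive features. One approximating sequence works on every compact set, and the spaces need not be linear. Their principal nonlinear examples are Wasserstein spaces of probability measures and Skorohod spaces of c\`adl\`ag functions.

To use such a theorem numerically, one also needs stability. The regularity of $E$ and $D$ determines how regular the map $\varphi$ can be chosen, and how strongly an error made by $\varphi$ is amplified. For linear encoders and decoders on a Banach space, stability in suitable latent norms follows from convergence, by the uniform boundedness principle. The Wasserstein decoders of \cite{GF}, however, are only H\"older continuous with exponent $1/p$, and no suitable output decoder was known for the Skorohod space. We determine how much any other construction could achieve.

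\subsection{Related work on stable approximation}
\textbf{Banach spaces.} Approximation on a fixed compact set is possible between arbitrary normed spaces \cite{OP}. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} introduced the notion of stability on which ours is modelled: encoder and decoder are Lipschitz for a freely chosen latent norm. Using a theorem of Godefroy and Kalton \cite{GK}, they showed that a separable Banach space admits uniformly Lipschitz pairs exactly when it has the bounded approximation property. General moduli of continuity are studied by Kalton \cite{Kal} and, for operator learning, by Liu and Shen \cite{LS}.

\textbf{Wasserstein spaces.} There are stability estimates and counterexamples for particular constructions, notably optimal transport maps \cite{Gig,DM,LM} and Wasserstein barycenters \cite{CDM}. The work closest to ours is that of Andoni, Naor and Neiman \cite{ANN}. They embed snowflakes of finite metric spaces into $\PP_p(\R^3)$ by placing chains of atoms along curves, and we use this device. They deduce that $\PP_p(\R^3)$, $p>1$, does not embed uniformly into any Banach space of nontrivial type, which excludes Euclidean latent norms. No embedding obstruction can exclude all norms, since every separable metric space embeds isometrically into $\ell^\infty$. Our obstruction concerns the decoder instead. In spirit it resembles Kalton's obstructions to uniformly continuous sections of quotient maps \cite{Kal}.

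\textbf{Skorohod spaces.} These are treated in \cite{GF} as input spaces, with discontinuous encoders. Extracting large jumps continuously is a standard tool in probability \cite[Chapter VI]{JS}, and recovering them from moments is Prony's method. We have not found the topological type of the Skorohod space in the literature.

\subsection{Contribution}
For an operator $G:\X\to\Y$, consider the following statements. The first is the one proved in \cite{GF}, and we keep its label.
\begin{itemize}
\item[\textbf{(B)}] There are $G_n=D_n\circ\varphi_n\circ E_n$ converging to $G$ uniformly on every compact set.
\item[\textbf{(C)}] In addition, the latent spaces are convex subsets of finite-dimensional normed spaces, and all $E_n,\varphi_n,D_n$ share a modulus of continuity $\omega_0$ with $\omega_0(0+)=0$.
\end{itemize}
The latent norms may depend on $n$. Our results are as follows.
\begin{itemize}
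\item \textbf{The exponent $1/p$ cannot be improved.}\\
For $1<p<\infty$ and $d\ge3$, the optimal stability modulus for compact sets of diameter $r$ in $\PP_p(\R^d)$ has worst-case order $r^{1-1/p}t^{1/p}$. This is our main result, Theorem \ref{thm:main}. The lower bound covers all encoders and decoders, and histograms attain it.
\item \textbf{The Skorohod space is an admissible output space.}\\
It has the output-EDAP of \cite{GF}, and it is homeomorphic to $\ell^2$ (Theorems \ref{thm:edap} and \ref{thm:hilbert}). On classes of continuous functions with a prescribed modulus, however, no pair is more stable than point sampling, up to an absolute constant (Theorem \ref{thm:sko}).
\item \textbf{Statement (B) holds and statement (C) fails.}\\
On both spaces, (C) fails for every bijective operator with uniformly continuous inverse (Corollary \ref{cor:C}). Examples are the identity and solution operators of continuity equations.
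\item \textbf{There is no Lipschitz rule for interpolating or averaging measures.}\\
This holds already over the unit cube of dimension three (Corollary \ref{cor:OT}).
\end{itemize}

\subsection{Outline}
Section \ref{sec:stab} defines the stability of an encoder-decoder pair. Sections \ref{sec:W} and \ref{sec:S} treat Wasserstein and Skorohod spaces and are independent of each other. Section \ref{sec:app} contains the applications.

\subsection{Notation}
For a map $F$ between metric spaces, $\omega_F(t)$ is the supremum of the distances between $F(x)$ and $F(y)$ over all $x,y$ at distance at most $t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The space $\PP_p(\Omega)$ of probability measures with finite $p$-th moment carries the Wasserstein distance $W_p$. In Sections \ref{sec:W} and \ref{sec:app}, the positive constants $c,C$ depend only on $p$ and may change from line to line.

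\section{Stability of encoder-decoder pairs}\label{sec:stab}
We first recall the property that \cite[Definition 3.3]{GF} requires of output spaces.

\begin{definition}[Output-EDAP]
A metric space $\X$ has the output-EDAP if there are continuous $E_n:\X\to\R^{w(n)}$ and uniformly continuous $D_n:\R^{w(n)}\to\X$ such that $D_n\circ E_n$ converges to the identity uniformly on compact sets.
\end{definition}

No uniformity in $n$ is required here. The next definition measures how much uniformity is possible.

\begin{definition}[Pairs and stability modulus]
A \emph{pair on} $K\subseteq\X$ consists of maps $E:K\to Z$ and $D:Z\to\X$, where $Z$ is a convex subset of a normed space of any dimension. Its \emph{error} is $\sup_{x\in K}d_\X(D(E(x)),x)$. The \emph{stability modulus} of $K$ is
\[
 \st_K(t)=\lim_{\varepsilon\downarrow0}\ \inf\big\{\omega_D(\omega_E(t)):\ (E,D)\text{ is a continuous pair on $K$ with error}\le\varepsilon\big\}.
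\]
\end{definition}

The quantity $\omega_D(\omega_E(t))$ does not change when the latent norm is rescaled, and it is at most $\Lip(E)\Lip(D)\,t$. By the triangle inequality, a pair with error $\varepsilon$ satisfies
\begin{equation}\label{eq:trivial}
 \omega_D(\omega_E(t))+2\varepsilon\ge t\qquad\text{if $K$ contains two points at distance $t$.}
\end{equation}

\begin{lemma}\label{lem:C}
If a bijection $G:\X\to\Y$ with uniformly continuous inverse satisfies \textup{(C)}, then $\sup_K\st_K(t)\to0$ as $t\to0$, where $K$ runs over all compact subsets of $\X$.
\end{lemma}
\begin{proof}
On each compact set, the errors of the pairs $(E_n,G^{-1}\circ D_n\circ\varphi_n)$ tend to zero. Hence $\st_K(t)\le\omega_{G^{-1}}(\omega_0(\omega_0(\omega_0(t))))$.
\end{proof}

\begin{remark}[Stable cases]\label{rem:stable}
Suppose that $\X$ and $\Y$ have finite-dimensional, uniformly Lipschitz pairs converging to the identity. Then every uniformly continuous $G$ satisfies (C), with $\varphi_n=E_n^\Y\circ G\circ D_n^\X$. This applies to separable Banach spaces with the bounded approximation property. It applies to $\PP_p(\R)$, by averaging quantile functions in $L^p(0,1)$ over $n$ equal intervals. It also applies to $\PP_1(\R^d)$, whose metric comes from a norm, by clipping to a cube and distributing mass to a grid with multilinear weights.
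\end{remark}

\section{Wasserstein spaces}\label{sec:W}
Throughout this section, $1<p<\infty$ and $d\ge3$.

\begin{theorem}\label{thm:main}
For all $0<t\le r$,
\[
 c\,r^{1-1/p}t^{1/p}\le\sup\big\{\st_K(t):K\subset\PP_p(\R^d)\text{ compact},\ \diam K\le r\big\}\le10p\sqrt d\;r^{1-1/p}t^{1/p}.
\]
More precisely, the following hold.
\begin{itemize}
\item[(i)] There is a finite set $K$ of finitely supported measures, with $\diam K\le r$, such that every pair on $K$ with error $\varepsilon$, continuous or not, satisfies
\[
 \omega_D(\omega_E(t))+2\varepsilon\ge c\,r^{1-1/p}t^{1/p}.
\]
\item[(ii)] The upper bound is attained by one sequence of affine, finite-dimensional encoders and decoders. Only the latent norm and the convex set $Z$ depend on $K$.
\end{itemize}
\end{theorem}

Thus, if encoders are $\alpha$-H\"older and decoders are $\beta$-H\"older, with constants independent of the accuracy and of the set of diameter one, then $\alpha\beta\le1/p$.

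The idea of the lower bound is as follows. Straight lines in the latent space contract a family of measures to a point, and neighbouring measures stay close on the way. We construct a family in which each measure has one surplus atom in a network of wires. To move this atom quickly, mass must be displaced on the wires near it. If the network is an expander, neighbouring measures can only stay close when almost all of them displace mass on the same wires. But most of these wires are far from any given surplus atom.

\subsection{A network of atoms}
There is an absolute constant $C_0$ such that, for every $k\ge3$, there is a $3$-regular graph on $V=\{1,\dots,n\}$, $n=4^k$, of diameter at most $C_0k$ and with
\begin{equation}\label{eq:poincare}
 \frac1{n^2}\sum_{v,w\in V}\|y_v-y_w\|_{\ell^p}^p\le C\max_{v\sim w}\|y_v-y_w\|_{\ell^p}^p\qquad\text{for all }y_v\in\ell^p .
\end{equation}
Indeed, cubic expanders exist \cite{Bol}, they have logarithmic diameter, and they satisfy \eqref{eq:poincare} by \cite{Mat}. Let $\varrho$ be the graph distance. A ball of radius $k$ contains at most the fraction $3\cdot2^{-k}$ of the vertices.

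Given an integer $M$, put $k=\lfloor M^p/C_0\rfloor$. We assume $M\ge M_0(p)$, so that $k\ge\max\{3,M\}$ and $k\ge cM^p$. Let $\mathsf W$ be the set of all $(i,j)\in V^2$ with $i=j$ or $i\sim j$, and define
\[
 \Gamma=\bigcup_{i\in V}\big(\{\tfrac in\}\times[0,1]\times\{0\}\big)\ \cup\ \bigcup_{j\in V}\big([0,1]\times\{\tfrac jn\}\times\{1\}\big)\ \cup\bigcup_{(i,j)\in\mathsf W}\big(\{(\tfrac in,\tfrac jn)\}\times[0,1]\big).
\]
The vertical segments are called \emph{wires}. Let $N$ be the least multiple of $3n$ with $N^{p-1}\ge n^{2p}$. Set
\[
 S=\Gamma\cap N^{-1}\Z^3,\qquad m=\frac1{\#S+1},\qquad z_v=(\tfrac vn,\tfrac vn,0),\qquad \mu_v=m\Big(\delta_{z_v}+\sum_{z\in S}\delta_z\Big),
\]
and $\tau=(4mN^{1-p})^{1/p}$. Both $N$ and $\#S$ are bounded by powers of $n$, so
\begin{equation}\label{eq:tau}
 \tau\ge\exp(-CM^p).
\end{equation}

If $v\sim w$, then $z_v$ and $z_w$ are joined in $\Gamma$ by a path of length at most $4$, through the wires $(v,w)$ and $(w,w)$. For general $v,w$, take a shortest path from $z_v$ to $z_w$ in $\Gamma$, and move mass $m$ from each of its lattice points to the next one. This turns $\mu_v$ into $\mu_w$ at cost at most $4N\varrho(v,w)\,mN^{-p}$. Therefore
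\begin{equation}\label{eq:dist}
 W_p(\mu_v,\mu_w)\le\tau\quad(v\sim w),\qquad W_p(\mu_v,\mu_1)\le M\tau\quad(v\in V).
\end{equation}

Next we introduce functions that detect displaced mass. Let $h=\dist(\cdot,S)$ on $\R^3$. Let $\gamma(s)=\dist(s,N^{-1}\Z)$ for $s\in[\frac13,\frac23]$, and $\gamma(s)=0$ otherwise. For $e=(i,j)\in\mathsf W$ put
\[
 g_e(x)=\min\Big\{\gamma(x_3),\ \big(\tfrac1{2n}-|(x_1,x_2)-(\tfrac in,\tfrac jn)|\big)_+\Big\}.
\]
These functions are $1$-Lipschitz and vanish on $S$, so $0\le g_e\le h$. At each point at most one of them is nonzero. Finally, let
\[
 \mathsf W_v=\{(i,j)\in\mathsf W:\varrho(v,i)\le k\},\qquad q_v=\max\Big\{\frac hn,\ \max_{e\in\mathsf W_v}g_e\Big\}.
\]

\begin{lemma}\label{lem:test}
For each $v\in V$ there is a bounded function $\psi_v\in C^1(\R^3)$ with $\psi_v(z_w)=(k-\varrho(v,w))_+$ for all $w$, such that for all $\nu,\nu'\in\PP_p(\R^3)$,
\[
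 \Big|\int\psi_v\,d(\nu-\nu')\Big|\le CN^{p-1}\big(\|q_v\|_{L^p(\nu)}+W_p(\nu,\nu')\big)^{p-1}\,W_p(\nu,\nu').
\]
\end{lemma}
\begin{proof}
Let $f(i)=(k-\varrho(v,i))_+$. Choose a $C^1$ function $F:\R\to[0,k]$ with $|F'|\le4nk$ that equals $f(i)$ within distance $\frac1{4n}$ of $\frac in$, for each $i\in V$. The $C^1$ function
\[
 \sigma(s)=3p(2N)^{p-1}\int_0^s\gamma^{p-1}
\]
vanishes for $s\le\frac13$, equals $1$ for $s\ge\frac23$, and satisfies $0\le\sigma'\le3p$. Define
\[
 \psi_v(x)=(1-\sigma(x_3))F(x_1)+\sigma(x_3)F(x_2).
\]
It has the required values at the points $z_w$. We claim that
\begin{equation}\label{eq:grad}
 |\nabla\psi_v|\le CN^{p-1}q_v^{p-1}\quad\text{on }\R^3.
\end{equation}

If $\dist(x,\Gamma)\ge\frac1{4n}$, then $q_v(x)\ge\frac1{4n^2}$, and so $N^{p-1}q_v(x)^{p-1}\ge cn^2$. Since $|\nabla\psi_v|\le Cnk\le Cn^2$ everywhere, \eqref{eq:grad} holds at $x$.

Otherwise $|x-z|<\frac1{4n}$ for some $z\in\Gamma$. Either the first coordinate of $z$ is some $\frac in$, and then $F'(x_1)=0$, or its third coordinate is $1$, and then $\sigma(x_3)=1$. Thus $\partial_1\psi_v(x)=0$, and similarly $\partial_2\psi_v(x)=0$. The remaining derivative $\sigma'(x_3)(F(x_2)-F(x_1))$ vanishes unless $\frac13<x_3<\frac23$. In that case $z$ lies on a wire $e=(i,j)$, and $g_e(x)=\gamma(x_3)$ because $\gamma\le\frac1{2N}\le\frac1{4n}$. Moreover $|F(x_2)-F(x_1)|=|f(j)-f(i)|$ is at most $1$, and it is zero unless $e\in\mathsf W_v$. This proves \eqref{eq:grad}.

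Since $q_v$ is $1$-Lipschitz, integration along a segment gives
\[
 |\psi_v(x)-\psi_v(x')|\le CN^{p-1}\big(q_v(x)+|x-x'|\big)^{p-1}|x-x'|.
\]
Integrate this against an optimal coupling of $\nu$ and $\nu'$, and apply H\"older's and Minkowski's inequalities.
\end{proof}

\subsection{The lower bound}
By \eqref{eq:dist}, each $\mu_v$ separately can be joined to $\mu_1$ in $M$ steps of length $\tau$. The key result is that joining all of them coherently requires much longer steps. We regard $\R^3$ as a coordinate subspace of $\R^d$.

\begin{proposition}\label{prop:contract}
Let $\nu_{v,s}\in\PP_p(\R^d)$, for $v\in V$ and $s=0,\dots,M$, satisfy $\nu_{v,0}=\mu_v$, $\nu_{v,M}=\mu_1$ and
\[
 W_p(\nu_{v,s},\nu_{v,s+1})\le\delta\quad(s<M),\qquad W_p(\nu_{v,s},\nu_{w,s})\le\delta\quad(v\sim w).
\]
Then $\delta\ge cM^{1-1/p}\tau$.
\end{proposition}
\begin{proof}
Projecting all measures to $\R^3$ preserves the hypotheses, so let $d=3$. For a measure $\nu$, put $y(\nu)=(\|g_e\|_{L^p(\nu)})_{e\in\mathsf W}$. For any $x,x'$, at most two of the differences $g_e(x)-g_e(x')$ are nonzero. Hence, with an optimal coupling $\pi$,
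\[
 \|y(\nu)-y(\nu')\|_{\ell^p}^p\le\int\sum_e|g_e(x)-g_e(x')|^p\,d\pi\le2\,W_p(\nu,\nu')^p .
\]
Fix $s$ and write $y_v=y(\nu_{v,s})$. Since $\mu_v$ is supported on $S$,
\[
 \|y_v\|_{\ell^p}\le\|h\|_{L^p(\nu_{v,s})}\le W_p(\nu_{v,s},\mu_v)\le M\delta\le k\delta .
\]
Consequently, for all $v,w\in V$,
\[
 \|q_v\|_{L^p(\nu_{v,s})}\le\frac{k\delta}n+\|y_v\one_{\mathsf W_v}\|_{\ell^p}\le\frac{k\delta}n+\|y_v-y_w\|_{\ell^p}+\|y_w\one_{\mathsf W_v}\|_{\ell^p}.
\]
Take the $L^p$ norm over independent uniform $v,w$. The middle term contributes at most $C\delta$, by \eqref{eq:poincare}. Each wire belongs to $\mathsf W_v$ with probability at most $3\cdot2^{-k}$, so the last term contributes at most $(3\cdot2^{-k})^{1/p}k\delta\le C\delta$. We obtain
\[
 \frac1n\sum_v\|q_v\|_{L^p(\nu_{v,s})}^p\le C\delta^p .
\]
Lemma \ref{lem:test} and Jensen's inequality now give
\[
 \frac1n\sum_v\Big|\int\psi_v\,d(\nu_{v,s}-\nu_{v,s+1})\Big|\le CN^{p-1}\delta^p .
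\]
On the other hand,
\[
 \frac1n\sum_v\int\psi_v\,d(\mu_v-\mu_1)=\frac mn\sum_v\big(k-(k-\varrho(v,1))_+\big)\ge mk(1-3\cdot2^{-k})\ge\frac{mk}2 .
\]
Summing over $s$ yields $M\delta^p\ge c\,k\,mN^{1-p}\ge cM^p\tau^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Join each $\mu_v$ to $\mu_1$ by a displacement interpolation, and divide it into $M$ equal steps. Their length is at most $\tau$. The division points form a finite set $K_M\subset\PP_p([0,1]^3)$ of finitely supported measures, with diameter at most $2M\tau$.

Let $(E,D)$ be a pair on $K_M$ with error $\varepsilon$. Then $\|E\mu_v-E\mu_1\|\le M\omega_E(\tau)$. The points
\[
 a_{v,s}=(1-\tfrac sM)E\mu_v+\tfrac sM\,E\mu_1\in Z
\]
therefore move by at most $\omega_E(\tau)$ when $s$ increases by one, and also when $v$ is replaced by a neighbour. Apply Proposition \ref{prop:contract} to $\nu_{v,s}=D(a_{v,s})$ for $0<s<M$, with the prescribed end values. This gives
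\begin{equation}\label{eq:KM}
 \omega_D(\omega_E(\tau))+2\varepsilon\ge cM^{1-1/p}\tau .
\end{equation}
Given $t\le r$, let $M=\lfloor r/(2t)\rfloor$. If $M\ge M_0$, dilate $\R^d$ by the factor $t/\tau$ and let $K$ be the image of $K_M$. If $M<M_0$, take two Dirac measures at distance $t$ and use \eqref{eq:trivial}.
\end{proof}

\subsection{The upper bound}
We use two standard facts. First, $W_p^p$ is jointly convex under mixtures \cite[Theorem 4.8]{Vil}. Second, if a weakly continuous curve $(\rho_\lambda)_{0\le\lambda\le1}$ in $\PP_p(\R^d)$ solves $\partial_\lambda\rho_\lambda+\operatorname{div}(u_\lambda\rho_\lambda)=0$, then by \cite[Theorem 8.3.1]{AGS},
\begin{equation}\label{eq:BB}
 W_p(\rho_0,\rho_1)\le\int_0^1\|u_\lambda\|_{L^p(\rho_\lambda)}\,d\lambda .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\alpha,\beta$ and finitely many $\alpha_j,\beta_j$ belong to a subset of $\PP_p(\R^d)$ of diameter at most $r$. Suppose that $\beta-\alpha=\sum_ja_j(\beta_j-\alpha_j)$ with $a_j>0$, and put $\delta=\sum_ja_jW_p(\alpha_j,\beta_j)$. Then $W_p(\alpha,\beta)\le5\,r^{1-1/p}\delta^{1/p}$.
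\end{lemma}
\begin{proof}
We may assume that $0<\delta<r$ and that all $\ell_j=W_p(\alpha_j,\beta_j)$ are positive. Draw $j$ with probability $a_j\ell_j/\delta$, then $(x,y)$ from an optimal coupling of $\alpha_j$ and $\beta_j$, and independently $s$ uniformly from $[0,1]$. Put $X=x+s(y-x)$ and $U=\delta(y-x)/\ell_j$. Then $\mathbb E|U|^p=\delta^p$, and
\[
 \int\psi\,d(\beta-\alpha)=\mathbb E[\nabla\psi(X)\cdot U]\qquad(\psi\in C_c^\infty(\R^d)).
\]
By convexity, the law $\rho$ of $X$ is within $2r$ of both $\alpha$ and $\beta$. Let $\eta=\delta/r$ and
\[
 \rho_\lambda=(1-\eta)\big((1-\lambda)\alpha+\lambda\beta\big)+\eta\rho .
\]
This curve solves the continuity equation with flux $(1-\eta)\mathbb E[U\,|\,X=\cdot\,]\rho$. Since $\rho_\lambda\ge\eta\rho$, its velocity has $L^p(\rho_\lambda)$ norm at most $\delta\eta^{1/p-1}$. Its endpoints are within $2r\eta^{1/p}$ of $\alpha$ and $\beta$, again by convexity. So \eqref{eq:BB} gives $W_p(\alpha,\beta)\le4r\eta^{1/p}+\delta\eta^{1/p-1}$, as claimed.
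\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\chi(\theta)=\frac12(2\theta)^p$ on $[0,\frac12]$, and extend it to $[0,1]$ by $\chi(1-\theta)=1-\chi(\theta)$. For $x=i+\theta$ with $i\in\Z$ and $\theta\in[0,1]$, put
\[
 \kappa_x=(1-\chi(\theta))\operatorname{Unif}[i-\tfrac12,i+\tfrac12]+\chi(\theta)\operatorname{Unif}[i+\tfrac12,i+\tfrac32].
\]
As $\theta$ varies, the flux is $\chi'(\theta)$ times a tent function of height $1$ on an interval of length $2$, on which the density is at least $\min\{\chi,1-\chi\}$. The $p$-th power of the speed is thus at most $(\chi')^p\min\{\chi,1-\chi\}^{1-p}=2^{p-1}p^p$. By \eqref{eq:BB}, the map $x\mapsto\kappa_x$ is $2p$-Lipschitz.

For $x\in\R^d$, clip each coordinate to $[-n,n]$, apply this kernel rescaled to mesh $1/n$, and take the product measure. The result has the form $\sum_i\phi_i(x)\operatorname{Unif}(Q_i)$, with finitely many cubes $Q_i$ and Lipschitz functions $\phi_i$. It depends on $x$ with Lipschitz constant $L=2p\sqrt d$. Define
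\[
 E_n\mu=\Big(\int\phi_i\,d\mu\Big)_i,\qquad D_n(a)=\sum_ia_i\operatorname{Unif}(Q_i),\qquad T_n=D_n\circ E_n .
\]
By convexity, $T_n$ is $L$-Lipschitz. Moreover,
\[
 W_p(T_n\mu,\mu)\le\frac{2\sqrt d}n+\Big(\int_{|x|>n}|x|^p\,d\mu\Big)^{1/p}.
\]
This tends to zero uniformly on compact sets, whose $p$-th moments are uniformly integrable \cite[Proposition 7.1.5]{AGS}.

Given $K$ with $\diam K\le r$, let $Z=\conv E_n(K)$. On the span of $Z-Z$ define
\[
 \|b\|=\inf\Big\{\sum_ja_jW_p(\mu_j,\nu_j):\ b=\sum_ja_j(E_n\nu_j-E_n\mu_j),\ a_j>0,\ \mu_j,\nu_j\in K\Big\}.
\]
This is a norm because the $\phi_i$ are Lipschitz, and we extend it to the whole coordinate space. The encoder is $1$-Lipschitz on $K$. The set $D_n(Z)=\conv T_n(K)$ has diameter at most $Lr$. Each representation of $b'-b$ as above, for $b,b'\in Z$, gives $D_nb'-D_nb=\sum_ja_j(T_n\nu_j-T_n\mu_j)$. Lemma \ref{lem:linear} therefore yields
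\[
 W_p(D_nb,D_nb')\le5L\,r^{1-1/p}\|b-b'\|^{1/p}.\qedhere
\]
\end{proof}

\begin{remark}
The compositions $T_n$ are uniformly Lipschitz. Theorem \ref{thm:main} thus says that a stable approximation of the identity cannot be \emph{factored} stably through a convex latent space. Such a factorization is what allows one to control errors and interpolation in the latent variables.
\end{remark}

\begin{remark}[Output-EDAP]\label{rem:Wedap}
It is asked in \cite[Section 3.2.1]{GF} whether $\PP_p(\Omega)$ has the output-EDAP for a noncompact proper metric space $\Omega$. It does, for every $p\ge1$. Fix $x_0\in\Omega$. Cover $\Omega$ by $\{x:d_\Omega(x,x_0)>n\}$ and finitely many balls $B_{1/n}(x_i)$, and take a subordinate partition of unity $\phi_0,\phi_1,\dots$. Encode as above. Decode by projecting onto the simplex and forming $\sum_ia_i\delta_{x_i}$. This decoder is uniformly continuous, since the simplex is compact. The $p$-th power of the error at $\mu$ is at most $n^{-p}+\int_{d_\Omega(x,x_0)>n}d_\Omega(x,x_0)^p\,d\mu$, which tends to zero uniformly on compact sets.
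\end{remark}

\section{Skorohod spaces}\label{sec:S}
Let $\DD$ be the space of real c\`adl\`ag functions on $[0,1]$, with the metric
\[
 d_S(f,g)=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|_\infty,\ \|f-g\circ\lambda\|_\infty\},
\]
where $\lambda$ runs over the increasing homeomorphisms of $[0,1]$. This space is separable and completely metrizable \cite[Section 12]{Bil}. Convergence in $\DD$ implies convergence in $L^1$ and of the values at $0$ and $1$. Addition is continuous as a map $\DD\times C[0,1]\to\DD$.

Write $\Delta f(x)=f(x)-f(x-)$ and $\DD_0=\{f\in\DD:\Delta f(1)=0\}$. Since time changes fix $1$, splitting off the jump at $1$ identifies $\DD$ with $\DD_0\times\R$ in a bi-Lipschitz way.

\subsection{The output-EDAP}
Large jumps have to be reproduced as single jumps, while small ones can be smoothed. We separate the two by a threshold that depends on the function. For $f\in\DD_0$, let $j_f=|\Delta f|$ on $(0,1)$ and $j_f(0)=j_f(1)=\infty$. For real $s\ge1$ put
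\[
 \theta_s(f)=\sup\ \min\{j_f(x),j_f(x')\}\cdot\min\{1,(2-s(x'-x))_+\},
\]
where the supremum is over $0\le x<x'\le1$ with $(x,x')\ne(0,1)$. The jumps larger than $\theta_s(f)$ are more than $1/s$ away from each other and from $0$ and $1$. Define
\[
 J_sf=\sum_{0<x<1}\operatorname{sign}(\Delta f(x))\,\min\{s,(j_f(x)-\theta_s(f))_+\}\,\one_{[x,1]} .
\]

For an integer $n\ge1$, let $\Pi_n$ be the space of continuous functions that are affine between consecutive nodes $i2^{-n-3}$. Let $P_ng\in\Pi_n$ take at each node the mean of $g$ over the adjacent cells. Define $P_s$ for real $s\ge1$ by linear interpolation in $s$. Then $P_sg(x)$ is an average of values of $g$ within distance $1/(2s)$ of $x$. Finally, set
\[
 T_sf=J_sf+P_s(f-J_sf),\qquad T_\infty f=f .
\]

\begin{lemma}\label{lem:homotopy}
The maps $(f,s)\mapsto J_sf\in\DD_0$ and $(f,s)\mapsto P_s(f-J_sf)\in C[0,1]$ are continuous on $\DD_0\times[1,\infty)$. The map $(f,s)\mapsto T_sf$ is continuous on $\DD_0\times[1,\infty]$.
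\end{lemma}
\begin{proof}
Let $f_i\to f$, and choose time changes with $\lambda_i\to\mathrm{id}$ and $f_i\circ\lambda_i\to f$ uniformly. Then $(\Delta f_i)\circ\lambda_i\to\Delta f$ uniformly.

Suppose that $s_i\to s<\infty$. It follows that $\theta_{s_i}(f_i)\to\theta_s(f)$, and that the jump of $J_{s_i}f_i$ at $\lambda_i(x)$ tends to the jump of $J_sf$ at $x$, uniformly in $x$. The number of nonzero jumps is bounded, so $(J_{s_i}f_i)\circ\lambda_i\to J_sf$ uniformly. The other assertions for finite $s$ follow from $L^1$ convergence and the continuity of addition.

Now suppose that $s_i\to\infty$, and let $\eta>0$. Partition $[0,1]$ into finitely many intervals $[x_{l-1},x_l)$, the last one closed, on which $f$ oscillates by less than $\eta$. For large $i$, the same holds for $f_i$ with the partition points $\lambda_i(x_l)$. These points are then more than $2/s_i$ apart, and all jumps of $f_i$ elsewhere have size at most $\eta$. Hence $\theta_{s_i}(f_i)\le\eta$. We may also assume $s_i\ge2\|f_i\|_\infty$.

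Consider an interval of length at most $1/s_i$. It contains at most one partition point. With the jump at that point removed, $f_i$ oscillates there by at most $2\eta$. The function $J_{s_i}f_i$ reproduces that jump up to $\eta$, and it has at most one other jump in the interval, of size at most $\eta$. So $f_i-J_{s_i}f_i$ oscillates on the interval by at most $4\eta$. This gives $\|T_{s_i}f_i-f_i\|_\infty\le4\eta$, and therefore $T_{s_i}f_i\to f$.
\end{proof}

Let $\Sigma_n$ be the set of step functions $\sum_{l=1}^qa_l\one_{[x_l,1]}$ with $|a_l|\le n$ and with all gaps in $0<x_1<\dots<x_q<1$ at least $1/n$. Then $q<n$, and $J_sf\in\Sigma_n$ for $s\le n$. We abbreviate absolute retract and absolute neighbourhood retract by AR and ANR, and refer to \cite{Hu} for their basic properties.

\begin{lemma}\label{lem:prony}
The moment map $\mathfrak m\big(\sum_la_l\one_{[x_l,1]}\big)=\big(\sum_la_lx_l^{\,i}\big)_{0\le i<2n}$ is a homeomorphism of $\Sigma_n$ onto a compact retract of $\R^{2n}$. In particular, $\Sigma_n$ is an AR.
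\end{lemma}
\begin{proof}
For each $q$, the parameters $(a_l,x_l)$ form a compact polytope. The step function depends continuously on them because the knots stay apart. Thus $\Sigma_n$ is compact. The map $\mathfrak m$ is continuous, since its coordinates are $g(1)$ and $g(1)-i\int_0^1x^{i-1}g(x)\,dx$ for $i\ge1$. It is injective by the Vandermonde determinant, since a difference of two elements of $\Sigma_n$ has fewer than $2n$ jumps. Its image is compact and semialgebraic, hence triangulable \cite[Theorem 9.2.1]{BCR}. The image is also star-shaped, and a contractible compact polyhedron is an AR.
\end{proof}

The following theorem answers the question in \cite[Section 3.2.2]{GF} for a compact time interval.

\begin{theorem}\label{thm:edap}
The space $(\DD,d_S)$ has the output-EDAP.
\end{theorem}
\begin{proof}
It suffices to treat $\DD_0$. Choose a retraction $R_n:\R^{2n}\to\mathfrak m(\Sigma_n)$. By first projecting onto a large ball, we may take it uniformly continuous. Identify $\Pi_n$ with its nodal values, and let $\bar u$ be obtained from $u\in\Pi_n$ by clipping these values to $[-2n^2,2n^2]$. Define
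\[
 E_nf=\big(\mathfrak m(J_nf),\,P_n(f-J_nf)\big),\qquad D_n(a,u)=\mathfrak m^{-1}(R_n(a))+\bar u .
\]
The encoder is continuous. The decoder is a continuous function of $(R_n(a),\bar u)$, which ranges over a compact set, so it is uniformly continuous. If $\|f\|_\infty\le n$, then $\|f-J_nf\|_\infty\le2n^2$ and $D_nE_nf=T_nf$. Compact sets are bounded in the supremum norm, and $T_n$ converges to the identity uniformly on them by Lemma \ref{lem:homotopy}.
\end{proof}

The same construction identifies the topology of $\DD$.

\begin{theorem}\label{thm:hilbert}
The Skorohod space $\DD$ is homeomorphic to $\ell^2$.
\end{theorem}
\begin{proof}
We use Hanner's criterion \cite{Han}. It says that a separable metric space is an ANR if, for every open cover $\mathcal U$, its identity is homotopic to a map that factors through an ANR, by a homotopy each of whose tracks lies in a member of $\mathcal U$. The space
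\[
 \mathcal T=\bigcup_{n\ge2}\Sigma_n\times\Pi_n\times[n-1,n]\ \subset\ \DD_0\times C[0,1]\times\R
\]
is an ANR. Indeed, its pieces are closed ARs, consecutive pieces meet in an AR, and being an ANR is a local property.

Let $\mathcal U$ be an open cover of $\DD_0$. By Lemma \ref{lem:homotopy}, $\DD_0$ is covered by open sets $O$ with numbers $s_O\ge1$ such that $\{T_sf:f\in O,\ s_O\le s\le\infty\}$ lies in a member of $\mathcal U$. Averaging the $s_O$ with a partition of unity gives a continuous function $s(f)$, with $s(f)\ge s_O$ for some $O\ni f$. The map $f\mapsto T_{s(f)}f$ factors through $\mathcal T$ by
\[
 f\mapsto\big(J_{s(f)}f,\ P_{s(f)}(f-J_{s(f)}f),\ s(f)\big),\qquad (g,u,s)\mapsto g+u .
\]
The required homotopy is $T_{s(f)/\xi}f$ for $0\le\xi\le1$. So $\DD_0$ and $\DD$ are ANRs. Scalar multiplication contracts $\DD$, which is therefore an AR.

For $i\ge1$, let $b_i$ be the tent function supported on $I_i=[2^{-i},2^{1-i}]$ with mean $1$ on $I_i$. Define linear maps $B:c_0\to C[0,1]$ and $\pi:\DD\to c_0$ by
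\[
 Ba=\sum_ia_ib_i,\qquad \pi(f)_i=\frac1{|I_i|}\int_{I_i}(f-f(0)).
\]
Then $B$ is bounded and $\pi B=\mathrm{id}$. The map $\pi$ is continuous, since its coordinates are continuous and a convergent sequence in $\DD$ is equicontinuous at $0$. Hence $f\mapsto(f-B\pi f,\pi f)$ is a homeomorphism of $\DD$ onto $\ker\pi\times c_0$. As a retract of $\DD$, the space $\ker\pi$ is a separable, completely metrizable AR. The product of any such space with $\ell^2$ is homeomorphic to $\ell^2$ \cite{Tor}, and $c_0$ is homeomorphic to $\ell^2$ \cite{Kad}.
\end{proof}

\subsection{The stability modulus}
Although $\DD$ has the topology of Hilbert space, it contains arbitrarily small loops that cannot be contracted within a ball of fixed radius. This determines its stability. Let $\omega:[0,1]\to[0,1]$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $\omega(1)=1$. Consider the compact set
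\[
 K_\omega=\{f:\ f(0)=0,\ |f(x)-f(x')|\le\omega(|x-x'|)\text{ for all }x,x'\}\subset\DD .
\]

\begin{theorem}\label{thm:sko}
For $0<t\le1$, we have $\ \omega(t)/280\le\st_{K_\omega}(t)\le2\,\omega(t)$.
\end{theorem}

The loops are wave packets whose phase advances by one period. Let $a$ vanish outside $[0.1,0.9]$, equal $1$ on $[0.3,0.7]$, and be affine on the two intervals in between. For an integer $N\ge100$ and $30/N<A\le1/7$, put
\[
 f_\vartheta(x)=A\,a(x)\sin\big(2\pi(Nx-\vartheta)\big),\qquad0\le\vartheta\le1 .
\]
A time change that translates $[0.05,0.95]$ by $(\vartheta'-\vartheta)/N$ shows that $d_S(f_\vartheta,f_{\vartheta'})\le3|\vartheta-\vartheta'|/N$. So this loop lies in the open ball $\mathcal B\subset\DD$ of radius $A/10$ about $f_0$.

\begin{lemma}\label{lem:phase}
There is a map $\Theta:\mathcal B\to\R/\Z$ such that $\dist(\Theta(g),\Theta(g'))\le\frac{5N}A\,d_S(g,g')$ whenever $d_S(g,g')<A/20$, and such that the loop $\vartheta\mapsto\Theta(f_\vartheta)$ has degree one.
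\end{lemma}
\begin{proof}
Let $U(g,y,I)$ be the number of upcrossings of $g$ from below $-y$ to above $y$ in the interval $I$. If $\|g-g'\circ\lambda\|_\infty\le\delta<y$, then
\begin{equation}\label{eq:up}
 U(g',y+\delta,\lambda(I))\le U(g,y,I)\le U(g',y-\delta,\lambda(I)).
\end{equation}
In particular, $U(g,y,I)\le N$ for $g\in\mathcal B$ and $y\ge0.3A$. Call $x\in(0.4,0.6)$ an \emph{anchor} of $g\in\mathcal B$ if $g(x)<-0.8A$. For an anchor $x$, put
\[
 H(g,x)=\frac5A\int_{0.4A}^{0.6A}U(g,y,[0,x])\,dy .
\]

Let $x<x'$ be anchors and $y\in[0.4A,0.6A]$. Since $g(x)<-y$,
\[
 U(g,y,[0,x'])=U(g,y,[0,x])+U(g,y,[x,x']).
\]
Choose $\lambda$ witnessing $d_S(g,f_0)<A/10$. On $\lambda([x,x'])\subset[0.3,0.7]$, the function $f_0$ is a sine wave of amplitude $A$, and it is below $-0.7A$ at both ends. Its upcrossing number there is the same for all levels in $[0.3A,0.7A]$. By \eqref{eq:up}, $U(g,y,[x,x'])$ equals this integer for every $y\in[0.4A,0.6A]$. Thus $\Theta(g)=H(g,x)\bmod1$ does not depend on the anchor.

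Let $x_0$ be a minimum point of $f_0$ within $1/N$ of $\frac12$. Then $x=\lambda^{-1}(x_0)$ is an anchor of $g$, with $|x-\frac12|<0.03$ and $g(x)<-0.9A$. So $\Theta$ is defined on all of $\mathcal B$. If $g'\in\mathcal B$ and $\lambda'$ witnesses $d_S(g,g')<\delta\le A/20$, then $\lambda'(x)$ is an anchor of $g'$. Integrating \eqref{eq:up} gives $|H(g,x)-H(g',\lambda'(x))|\le5N\delta/A$, which is the first assertion.

The same estimate, applied with the translations above, shows that $\vartheta\mapsto H(f_\vartheta,x_0+\vartheta/N)$ is continuous. Since $f_1=f_0$ has exactly one upcrossing between $x_0$ and $x_0+1/N$, this real lift increases by one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sko}]
If $f,g\in K_\omega$ and $d_S(f,g)\le t$, then $\|f-g\|_\infty\le t+\omega(t)\le2\omega(t)$. Encode by samples on a fine grid, with the maximum norm, and decode by piecewise linear interpolation, which is $1$-Lipschitz. This proves the upper bound.

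For the lower bound, let $N=\lceil3/t\rceil\le4/t$ and $A=\omega(1/N)/7$. Concavity gives $A\ge\omega(t)/28$. The functions $0$ and $x\mapsto tx$ belong to $K_\omega$, so $\st_{K_\omega}(t)\ge t\ge3/N$ by \eqref{eq:trivial}. This suffices if $N<100$ or $A\le30/N$.

Otherwise consider the loop $f_\vartheta$. It lies in $K_\omega$, because
\[
 |f_\vartheta(x)-f_\vartheta(x')|\le7A\min\{1,N|x-x'|\}\le\omega(|x-x'|).
\]
Let $(E,D)$ be a continuous pair with error $\varepsilon<A/(20N)$, and suppose that $\omega_D(\omega_E(t))+\varepsilon<A/10$. Since $d_S(f_\vartheta,f_0)\le t$, the homotopy
\[
 D\big((1-\xi)Ef_\vartheta+\xi Ef_0\big),\qquad0\le\xi\le1,
\]
stays in $\mathcal B$. So the loop $\Theta(DEf_\vartheta)$ has degree zero. By Lemma \ref{lem:phase}, it stays within $\frac14$ of a loop of degree one, which is impossible. Hence $\st_{K_\omega}(t)\ge A/10\ge\omega(t)/280$.
\end{proof}

\section{Applications}\label{sec:app}
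In this section, $1<p<\infty$ and $d\ge3$.

\subsection{Universal approximation without stability}
\begin{corollary}\label{cor:C}
Let $\X$ be $\PP_p(\R^d)$ or $\DD$. Every continuous $G:\X\to\X$ satisfies \textup{(B)}, with neural networks $\varphi_n$. No bijection $G:\X\to\X$ with uniformly continuous inverse satisfies \textup{(C)}, even with arbitrary maps $\varphi_n$.
\end{corollary}
\begin{proof}
By \cite[Theorem 4.5]{GF}, statement (B) holds for every continuous operator from a space with the input-EDAP to a space with the output-EDAP. Both spaces have the former by \cite[Section 3.2]{GF}, and the latter by Remark \ref{rem:Wedap} and Theorem \ref{thm:edap}.

Fix $0<t\le1$. On $\PP_p(\R^d)$ we have $\sup_K\st_K(t)=\infty$, by letting $r\to\infty$ in Theorem \ref{thm:main}. On $\DD$ we have $\sup_K\st_K(t)\ge1/280$, by Theorem \ref{thm:sko} with $\omega(x)=\min\{1,x/t\}$. Now apply Lemma \ref{lem:C}.
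\end{proof}

For example, let $G$ be the time-one solution operator of $\partial_s\mu+\operatorname{div}(u\mu)=0$ with a Lipschitz vector field $u$. It is the push-forward by a bi-Lipschitz homeomorphism of $\R^d$. It satisfies (C) for $W_1$, by Remark \ref{rem:stable}, and for no $W_p$ with $1<p<\infty$.

\subsection{Applications in optimal transport}
Linear optimal transport is a pair with a Hilbert latent space, and geodesic operator networks \cite{GC} learn an interpolation between two measures; see \cite[Section 5.2]{GF}. One might hope to make such constructions Lipschitz by giving up optimality of the transport. This is impossible even on a bounded domain.

\begin{corollary}\label{cor:OT}
Let $\X=\PP_p([0,1]^d)$.
\begin{itemize}
\item[(i)] For all sufficiently small $\varepsilon>0$, every Lipschitz pair on $\X$ with error at most $\varepsilon$ satisfies
\[
 \Lip(E)\Lip(D)\ge c\,(\log(1/\varepsilon))^{(p-1)/p^2}.
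\]
In particular, $\X$ is not a Lipschitz retract of a convex subset of any normed space.
\item[(ii)] There is no map $I:\X\times\X\times[0,1]\to\X$ with $I(\mu,\nu,0)=\mu$ and $I(\mu,\nu,1)=\nu$ such that, for some $L$ and all arguments,
\[
 W_p\big(I(\mu,\nu,s),I(\mu',\nu,s')\big)\le L\big(W_p(\mu,\mu')+|s-s'|\,W_p(\mu,\nu)\big).
\]
\item[(iii)] There is no Lipschitz map $\beta:\PP_1(\X)\to\X$ with $\beta(\delta_\mu)=\mu$ for all $\mu\in\X$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By \eqref{eq:tau}, we can choose $M\ge c(\log(1/\varepsilon))^{1/p}$ with $\tau\ge\varepsilon$. Then \eqref{eq:KM} gives $\Lip(E)\Lip(D)+2\ge cM^{1-1/p}$.

(ii) By \eqref{eq:dist}, Proposition \ref{prop:contract} applies to $\nu_{v,s}=I(\mu_v,\mu_1,s/M)$ with $\delta=L\tau$. So $L\ge cM^{1-1/p}$ for all large $M$, which is impossible.

(iii) Otherwise $I(\mu,\nu,s)=\beta((1-s)\delta_\mu+s\delta_\nu)$ would contradict (ii).
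\end{proof}

\section{Conclusion}
On Wasserstein and Skorohod spaces, the approximating sequence can be chosen independently of the compact set, but its components cannot share a modulus of continuity. For $\PP_p(\R^d)$ with $p>1$ and $d\ge3$, the optimal loss is governed by the exponent $1/p$, and histograms attain it. For the Skorohod space, sampling is optimal on the classes $K_\omega$.

Two questions remain open here. The first is the planar case $d=2$, $p>1$, since our wires need a third dimension to avoid crossings. The second is the exact growth of $\Lip(E)\Lip(D)$ on a fixed cube. The extremal sets in Theorem \ref{thm:main} have supports that are exponentially large compared with $r$ as $t/r\to0$. On a fixed cube they therefore give only the logarithmic bound of Corollary \ref{cor:OT}, which we do not claim to be sharp.

\end{document}
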